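# Distribution-Free Capacity Bounds for Prefill–Decode Disaggregated AI Inference with KV-Cache Reservations

Claude

*Autonomous unpublished manuscript*

## Abstract

Provisioning an inference fleet under a power budget requires knowing its serving capacity. Under prefill–decode (PD) disaggregation with early KV-cache reservation, a request holds decode memory while it queues for prefill. A saturated fleet is therefore a closed queueing network without product form. Its capacity has been estimated by balancing mean occupancies, with no error guarantee.

This paper proves capacity bounds for every fleet size and every bounded length distribution, assuming first-come, first-served prefill and requests that are i.i.d. in admission order. Let $\mu$ be the capacity, $\Gamma$ the total decode memory, and $X_\lambda$ the occupancy of the same fleet with unlimited memory and Poisson arrivals of rate $\lambda$. For random or least-work dispatch,
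$$\lambda\,\mathbb P(X_\lambda<\Gamma)\;\le\;\mu\;\le\;\lambda\big/\,\mathbb P(X_\lambda\ge\Gamma)\qquad\text{for every }\lambda>0 .$$
This form assumes non-growing reservations and load-independent decode times, and counts $\Gamma$ to within one reservation per decode instance. Cache growth and batching enter through upper and lower envelopes. The inequality also holds for closed generalized Jackson networks. For random dispatch it yields an explicit formula, accurate within a factor of 6 under the same assumptions, which contains a third bottleneck besides prefill and decode. Separately, we analyze round-robin assignment in both pools, with bounded outputs, power-law prompts of tail index between 1 and 2, and memory proportional to the context window. As the window grows, $n_P$ prefill and $n_D$ decode instances deliver the capacity of only $\gcd(n_P,n_D)$ prefill instances.

## 1 Introduction

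Grid connections increasingly limit how many accelerators an inference provider can run. To power no more of them than a workload needs, the provider must know the request rate that each candidate deployment can sustain.

Large fleets often process prompts (*prefill*) and generate outputs (*decode*) on separate pools of instances [2, 3]. In a common handoff protocol, the decode instance reserves key-value (KV) cache space before prefill begins. Every request in a prefill queue then withholds memory from decode. On one production trace, early reservation tied up 15.7% of the decode pool [4].

Yan et al. [1] built this coupling into a model of capacity and power. They estimate the prefill wait by Kingman's approximation and equate the resulting mean occupancy with the pool size. Their mean capacity errors are 1.2–3.0% on deployments of two to eight instances. Their theorem shows that the balance equation has a unique root, but it does not relate that root to the stochastic system. A model is needed most for the fleets and workloads that cannot be profiled. We therefore ask: *What determines the capacity of a PD deployment with reservations, for arbitrary fleet sizes and length distributions?*

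We show that capacity is governed by the *quantiles* of an open system's occupancy. The mean suffices when that occupancy concentrates. Otherwise the balance of means can be wrong by an unbounded factor. The contributions are as follows; the first three assume that requests are i.i.d. in admission order.

- **Quantile inequality.** We bound capacity from both sides by the probability that the open system overflows (Theorem 1). The inequality contains no constants and takes no limit. It extends to closed single-class networks with general service times (Theorem 2).
- **Explicit capacity formula.** For uniformly random dispatch, we give a formula that bounds capacity within a factor of 6 on each side, when evaluated at the slow and fast envelopes of the decode engine (Theorem 3).
- **Large fleets and power.** For non-growing reservations, the balance equation of [1] with the exact mean wait is an asymptotic upper bound, and a companion equation is a lower bound (Theorem 4). They coincide for equal reservations and constant iteration time. Under random dispatch this gives the minimum power in closed form (Corollary 1).
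- **Collapse under round robin.** For the protocol of [1] and a long-context power-law workload, capacity is asymptotic to $\gcd(n_P,n_D)$ times that of one prefill instance (Theorem 5). In this limit, adding one prefill instance to a deployment with $n$ of each kind divides its capacity by $n$.

### 1.1 Related Work

*PD Disaggregation and Serving-Capacity Models.* SARA [5] models the serving stages as separate queues, and OSplit [6] takes the smaller of two pool capacities. The reservation loop is modeled approximately in [1] and measured in [4]. Nie et al. [7] and Ao et al. [8] analyze KV-limited serving rigorously, but without reservations held in a separate prefill pool. A greatest common divisor also appears in [8], where it concerns output lengths and arises from cache growth.

*Closed Queueing Networks.* The balance equation of [1] is an instance of Whitt's fixed-population-mean method [9], whose limit theorems and bounds concern Markovian networks. Balanced job bounds [10] likewise assume product form. Network calculus bounds window-controlled systems in terms of service envelopes [11]. For general service times, Stolyar [12], Rybko and Shlosman [13], and Pirogov et al. [14] justify the open approximation for symmetric networks as their size tends to infinity. The equality case of Theorem 4 under random dispatch is a throughput counterpart of that work. In contrast, Theorems 1–3 are two-sided at every finite size, with constants independent of the service distribution. We know of no earlier bound of this kind. Heavy tails are also known to obstruct scaling in fork–join networks with blocking [15].

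*Comparison Methods.* We use the classical monotonicity of queueing networks [16, 17], Loynes's construction [18], and a running-maximum argument in the manner of Riesz's rising-sun lemma [19]. The upper bound in Theorem 4 adapts the convexity idea behind Rolski's proof of Ross's conjecture [20] to admission times that depend on the state.

## 2 Problem Formulation

### 2.1 Provisioning and Workload

A deployment has $n_P$ prefill and $n_D$ decode instances. Request lengths $(\ell_{\rm in},\ell_{\rm out})$ follow an arbitrary joint distribution with finite support. They determine a prefill time $S>0$ and an integer initial reservation of $s\ge1$ token slots. In [1],
$$S=a_P\ell_{\rm in}+b_P\ell_{\rm in}^2,\qquad s=\ell_{\rm in}+R, \tag{1}$$
where $R$ is the space set aside for output tokens. We write $\mu_P=1/\mathbb E[S]$.

On admission, a request takes $s$ slots on a decode instance and joins the first-come, first-served (FCFS) queue of a prefill instance. It enters decode when its prefill ends, and frees its memory when decode ends.

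We describe the decode engine by envelopes. While present, a request holds between $s$ and $s^+$ slots, and its decode time lies between $T^-$ and $T^+$. The integer $s^+$ and the times $T^\pm$ are functions of its lengths. For the engine of [1], one can take $s^+=s+\ell_{\rm out}$, $T^-=(\ell_{\rm out}-1)\tau_{\min}$, and $T^+=\ell_{\rm out}\tau_{\max}$, where $\tau_{\min}$ and $\tau_{\max}$ bound the iteration time. We call the model *rigid* if $s^+=s$ and $T^-=T^+$.

### 2.2 Admission and Dispatch

For constants $0<C_-\le C_+$, we assume:

- **(A1)** The next request is held back only while every decode instance has at least $C_-$ occupied slots.
- **(A2)** The initial reservations of the requests on one decode instance never total more than $C_+$.
- **(A3)** Requests are i.i.d. in admission order. Their sequence, with any independent randomization, determines the trajectory.

Put $\Gamma_\pm=n_DC_\pm$. With pools of size $C_{\rm tok}>s_{\max}$, two natural rules qualify.

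1. A single FCFS queue sends its head to any decode instance where it fits. Then $C_-=C_{\rm tok}-s_{\max}$ and $C_+=C_{\rm tok}$.
2. Each decode instance admits from its own queue whenever its occupancy is below the watermark $C_{\rm tok}$. Then $C_-=C_{\rm tok}$ and $C_+=C_{\rm tok}+s_{\max}$.

For equal, non-growing reservations that divide $C_{\rm tok}$, both rules allow $C_-=C_+=C_{\rm tok}$. Separate queues that test whether *unequal* heads fit can violate (A3). That rule is treated only in Theorem 5.

We consider three ways to choose the prefill instance. *Uniform* dispatch chooses independently at random. *Least-work* dispatch samples $d$ distinct instances, $1\le d\le n_P$, and chooses the one with the least remaining work. *Cyclic* dispatch takes the instances in turn, in admission order. Dispatch randomness is regarded as part of the request.

### 2.3 Serving Capacity and the Open Model

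The serving capacity $\mu$ is the throughput under an infinite backlog. Let $0=A_1\le A_2\le\cdots$ be the admission times. Every bound on $\mu$ below holds almost surely for both $\liminf r/A_r$ and $\limsup r/A_r$.

The *open model* has the same prefill stage, unlimited memory, and Poisson arrivals of rate $\lambda$. Each request holds $s$ slots from its arrival until a time $T$ after its prefill ends. Let $X_\lambda(s,T)\le\infty$ be the stationary total occupancy. Formally, it is the increasing limit, as $u\to\infty$, of the occupancy produced by the arrivals of the last $u$ time units (Lemma 1). Write
$$X_\lambda^+=X_\lambda(s^+,T^+),\qquad X_\lambda^-=X_\lambda(s,T^-).$$

## 3 Analytical Results

This section states the capacity results. Section 4 derives Theorem 1, and Appendix A proves the others.

### 3.1 Capacity from Occupancy Quantiles

**Theorem 1 (Quantile inequality).** *Assume (A1)–(A3) and uniform or least-work dispatch. For every $\lambda>0$,*
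$$\lambda\,\mathbb P(X^+_\lambda<\Gamma_-)\;\le\;\mu\;\le\;\frac{\lambda}{\mathbb P(X^-_\lambda\ge\Gamma_+)}. \tag{2}$$
*Under cyclic dispatch, the same holds with $\Gamma_-$ replaced by $\Gamma_--n_Ps^+_{\max}$.*

For example, take a rigid model with $\Gamma_-=\Gamma_+=\Gamma$ and non-cyclic dispatch. Let $\lambda_{1/2}=\sup\{\lambda:\mathbb P(X_\lambda<\Gamma)\ge\frac12\}$ be the rate at which the *median* occupancy reaches $\Gamma$. Then
$$\tfrac12\lambda_{1/2}\le\mu\le2\lambda_{1/2}.$$
The upper bound is attained with one prefill instance, one slot, and $T=0$. Whenever $X_\lambda$ concentrates, choosing $\lambda$ just below and just above $\lambda_{1/2}$ brings the two sides of (2) together.

The inequality is not specific to two serving stages. Consider finitely many FCFS stations, each with any number of servers and i.i.d. positive service times. Jobs choose their first station independently, follow Markov routing, and eventually exit. In the closed version there are $N$ jobs, and each exit triggers a new entry. Let $\mu_N$ be the rate of entries.

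**Theorem 2 (Closed generalized Jackson networks).** *Suppose that the open version, started empty with Poisson entries of rate $\lambda$, almost surely spends a long-run fraction $F_\lambda$ of its time with fewer than $N$ jobs. Then*
$$\lambda F_\lambda\le\mu_N\le\lambda/(1-F_\lambda).$$

When the open network is ergodic, $F_\lambda$ is its stationary probability of holding fewer than $N$ jobs.

### 3.2 An Explicit Formula with Three Bottlenecks

Given $(s,T,\Gamma)$, define
$$h_P=\frac{\mathbb E[S]}{n_P},\qquad h_D=\frac{\mathbb E[s(S+T)]}{\Gamma},\qquad M=\frac{n_P\Gamma}{\mathbb E[s]}.$$
Let $h_Q$ be the unique positive solution of
$$h_Q=\mathbb E\Big[S\min\Big\{1,\frac{S}{Mh_Q}\Big\}\Big], \tag{3}$$
and set
$$\frac1{\hat\mu(s,T,\Gamma)}=\frac{h_P+h_D}{2}+\sqrt{\frac{(h_P-h_D)^2}{4}+\frac{h_Q^2}{2}}. \tag{4}$$

**Theorem 3 (Three-bottleneck formula).** *Assume (A1)–(A3) and uniform dispatch. For every deployment and workload,*
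$$\tfrac16\,\hat\mu(s^+,T^+,\Gamma_-)\;\le\;\mu\;\le\;6\,\hat\mu(s,T^-,\Gamma_+).$$

The two values of $\hat\mu$ agree in a rigid model with $C_-=C_+$. If $s^+\le\kappa s$, $T^+\le\kappa T^-$, and $C_+\le\kappa C_-$, they differ by a factor of at most $\kappa^3$, because $Mh_Q$ is nondecreasing in $M$.

Each $h$ is a time per request. The first accounts for prefill computation, and the second for memory held by requests in service. The third accounts for reservations stranded behind long prefills. For a fixed workload and large $M$, it equals $\sqrt{\mathbb E[S^2]/M}$, which under (1) involves the *fourth* moment of the prompt length. The truncation in (3) reflects the fact that one prefill cannot strand more than all of the memory.

The third bottleneck depends on the dispatcher. With least-work dispatch and $d=n_P$, no request waits while an instance idles. At every moment, either all prefill instances are working or the requests in service hold at least $\Gamma_-$ slots. Hence $1/\mu\le h_P+h_D$, evaluated at $(s^+,T^+,\Gamma_-)$.

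### 3.3 Large Fleets

We now specify the decode engine. Reservations do not grow, and a request joins the batch as soon as its prefill ends. On an instance whose active requests hold $m$ slots, each advances continuously at $1/(a+bm)$ tokens per unit time, where $a>0$ and $b\ge0$. This is the roofline law of [1], with memory traffic charged on reserved slots. Put $w=\mathbb E[s(\ell_{\rm out}-1)]$.

Fix $\alpha>0$. For $0<x<\alpha\mu_P$, let $\bar W(x)$ be the stationary mean wait in one FCFS queue with service time $S$ and arrival rate $x/\alpha$. Its arrivals are Poisson for uniform dispatch and evenly spaced for cyclic dispatch. At $x$ requests per unit time per decode instance, the prefill and decode occupancies are
$$q(x)=x\big(\mathbb E[s]\,\bar W(x)+\mathbb E[sS]\big),\qquad m(x)=\frac{xwa}{1-xwb},$$
with $m(x)=\infty$ if $xwb\ge1$. Taking suprema over $0<x<\alpha\mu_P$, define
$$x_-=\sup\{x:q(x)+xw(a+bC_+)\le C_-\},\qquad x_+=\sup\{x:q(x)+m(x)\le C_+\}.$$

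**Theorem 4 (Large-fleet capacity).** *Assume this decode engine, (A1)–(A3), and uniform or cyclic dispatch. Keep the workload and $C_\pm$ fixed, and let $n_D\to\infty$ with $n_P/n_D\to\alpha$. Then*
$$x_-\le\liminf\frac{\mu}{n_D}\le\limsup\frac{\mu}{n_D}\le x_+ .$$
*If $b=0$ and $C_-=C_+$, the bounds coincide, and under uniform dispatch $\mu/\hat\mu\to1$.*

The equation for $x_+$ is the memory balance [1, Eq. (10)] for fixed reservations, with the exact mean wait and without the unused-space term. Under uniform dispatch, that wait equals Kingman's expression with $CV_a^2=1$. Under cyclic dispatch, it is at most his expression with $CV_a^2=0$ [21].

### 3.4 Round Robin in Both Pools

We next consider the protocol of [1], with $S$ and $s$ given by (1).

- Arriving requests are i.i.d. Request $r$ is assigned to prefill instance $r\bmod n_P$ and decode instance $r\bmod n_D$.
- Each decode instance has its own infinite FCFS backlog. It admits the head as soon as the reservation fits in $C_{\rm tok}$.
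- A request's footprint grows by one slot per output token. An iteration at occupancy $m$ takes at most $a+bm$.

**Theorem 5 (Round-robin collapse).** *Fix $n_P,n_D,R$, constants $a_P,a,b\ge0$ and $b_P>0$, and numbers $c>1$ and $1<\gamma<2$. Let $\mathbb P(\ell_{\rm in}=k)\propto k^{-\gamma-1}$ for $1\le k\le L$, let $\ell_{\rm out}\le R$, and let $C_{\rm tok}=cL$. Under the protocol above,*
$$\lim_{L\to\infty}\frac{\mu}{\mu_P}=\gcd(n_P,n_D).$$

Neither existing estimate gives this limit. The minimum of the two standalone pool capacities gives $n_P$. The balance of [1] gives $0$: its waiting term forces the prefill utilization $\rho_P$ to satisfy
$$\rho_P^2\le\frac{2n_DC_{\rm tok}}{n_P\,\mathbb E[s]\,CV_s^2}=O(L^{1-\gamma}),$$
since $CV_s^2=\operatorname{Var}(S)/\mathbb E[S]^2\asymp L^\gamma$.

Random dispatch does not remove the collapse. Take the same workload with $n_P=n_D=n$ and either admission rule of Section 2.2. Then $M\asymp n^2L$, $h_D=O(h_P)$, and $h_Q\asymp\min\{\mathbb E[S],\sqrt{\mathbb E[S^2]/M}\}$. For large $L$, Theorem 3 gives
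$$\mu\asymp\mu_P\max\{1,\;nL^{(1-\gamma)/2}\},$$
uniformly in $n$.

## 4 Derivation of the Quantile Inequality

Throughout, $D_r$ is the departure time of request $r$ from the deployment. In the open model, $t_r$ is its arrival time and $D_r^o$ its departure time.

### 4.1 Monotonicity and Long-Run Averages

**Lemma 1 (Monotone prefill).** *Prefill completion times do not decrease when admissions are delayed without reordering, or when further requests are inserted. A common shift of the admission times shifts them equally. Under cyclic dispatch, insertions must consist of whole rounds of $n_P$ requests or precede the entire sequence.*

**Lemma 2 (Open-model averages).** *Start the open model empty. Almost surely, the fraction of time with occupancy below $\Gamma$ and the fraction of arrivals that find occupancy below $\Gamma$ both converge to $\mathbb P(X_\lambda<\Gamma)$.*

Both lemmas are proved in Appendix A.1.

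### 4.2 Lower Bound

The idea is to extract a feasible schedule from the open model by discarding the arrivals that find it full.

Run the open model from empty with parameters $(s^+,T^+)$. Call an arrival *kept* if it finds occupancy below $\Gamma_-$. All arrivals, kept or not, are served in the open model. We may assume $\mathbb P(X_\lambda^+<\Gamma_-)>0$, so there are infinitely many kept arrivals $k_1<k_2<\cdots$.

Whether an arrival is kept depends only on arrival times and on earlier requests. The kept requests are therefore i.i.d. with the original distribution. By (A3), we may run the deployment on this sequence without changing its law. We claim that
$$A_r\le t_{k_r}\qquad\text{for all }r. \tag{5}$$

This is clear for $r=1$. Suppose it holds for all $j<r$. The deployment admits these requests no later than the open model does, and it omits the others. Lemma 1 and the envelope $T^+$ give $D_j\le D^o_{k_j}$. At time $t_{k_r}\ge A_{r-1}$, the first $r-1$ requests therefore hold at most
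$$\sum_{j<r}s^+_{k_j}\,\mathbf 1\{D^o_{k_j}>t_{k_r}\}<\Gamma_-$$
slots. Some decode instance then has fewer than $C_-$ slots occupied by them. By (A1), request $r$ cannot still be held back. This proves (5), and Lemma 2 gives
$$\liminf_r\frac r{A_r}\ge\lim_r\frac r{t_{k_r}}=\lambda\,\mathbb P(X^+_\lambda<\Gamma_-).$$

Under cyclic dispatch, keep a whole round if its first request finds occupancy below $\Gamma_--n_Ps^+_{\max}$. Every request of that round then finds occupancy below $\Gamma_-$, and the same induction applies. Lemma 2 also holds along every $n_P$-th arrival, as its proof shows.

### 4.3 Upper Bound

The idea is that whenever the deployment reaches a new record lead over the open model, the open model cannot be full.

Feed the deployment's requests, in admission order, to an initially empty open model with parameters $(s,T^-)$ and independent Poisson arrival times. Define
$$z_r=\max_{j\le r}(t_j-A_j),\qquad J_r=[A_r+z_{r-1},\,t_r)\quad(r\ge2).$$
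The possibly empty interval $J_r$ has length $z_r-z_{r-1}$. Since $A_r+z_{r-1}\ge t_{r-1}$, it lies in $[t_{r-1},t_r)$. The intervals are therefore disjoint.

For $j<r$ we have $t_j\le A_j+z_{r-1}$. Lemma 1 and the envelope $T^-$ give $D_j^o\le D_j+z_{r-1}$. At any $t\in J_r$, the open occupancy thus satisfies
$$\sum_{j<r}s_j\mathbf 1\{D^o_j>t\}\;\le\;\sum_{j<r}s_j\mathbf 1\{D_j>A_r\}\;\le\;\Gamma_+-s_r\;<\;\Gamma_+ ,$$
where the second step is (A2) at the admission of request $r$.

Up to time $t_r$, the open occupancy is consequently below $\Gamma_+$ for a duration of at least $z_r-z_1\ge t_r-A_r-z_1$. Dividing by $t_r$ and applying Lemma 2,
$$\mathbb P(X^-_\lambda<\Gamma_+)\;\ge\;1-\lambda\liminf_r\frac{A_r}{r}.$$
This is the upper bound in (2), and Theorem 1 is proved. ∎

## 5 Power-Aware Provisioning

The provisioning problem of [1] minimizes power subject to $\mu\ge\lambda_{\min}$. The lower bound in (2) can certify a deployment as feasible, and the upper bound can rule it out. Under uniform dispatch, $X_\lambda$ is a sum of $n_P$ i.i.d. terms. Both tests then need only the occupancy distribution generated by one $M/G/1$ queue.

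In the equality case of Theorem 4, the problem has an explicit asymptotic solution.

**Corollary 1 (Minimum power).** *Assume the engine of Section 3.3 with $b=0$, (A1)–(A3) with $C_-=C_+=C$, and uniform dispatch. Put $T=a(\ell_{\rm out}-1)$. For per-instance powers $p_P,p_D>0$, as $\lambda_{\min}\to\infty$,*
$$\min_{\mu\ge\lambda_{\min}}\frac{p_Pn_P+p_Dn_D}{\lambda_{\min}}\;\longrightarrow\;
\underbrace{p_P\,\mathbb E[S]}_{\text{prefill}}+\underbrace{\frac{p_D\,\mathbb E[s(S+T)]}{C}}_{\text{memory in service}}+\underbrace{\sqrt{\frac{2p_Pp_D\,\mathbb E[s]\,\mathbb E[S^2]}{C}}}_{\text{waiting reservations}} .$$

The last term is the extra energy per request caused by holding memory in the prefill queues. The proof is in Appendix A.6.

The capped power ramps of [1] reduce to this case. Each ramp is the smaller of two affine functions of throughput. At request rate $\lambda$, deployment power is therefore the minimum of four expressions $p_Pn_P+p_Dn_D+\text{const}\cdot\lambda$, and the corollary applies to each.

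## 6 Conclusion

When requests are i.i.d. in admission order, the capacity of a PD deployment with reservations is controlled from both sides by the occupancy quantiles of its open model. Under random dispatch this gives a formula with absolute constants and identifies a bottleneck caused by long prefills. The balance of means is asymptotically exact in the equality case of Theorem 4, but fails by an unbounded factor in the regime of Theorem 5.

Several questions remain. For $b>0$, we bracket the large-fleet capacity but do not identify its limit. Cache growth enters Theorems 1 and 3 only through envelopes. For separate queues that test unequal heads for fit, we determine capacity only in the regime of Theorem 5. We have not studied latency objectives or measured hardware.

## References

[1] M. Yan, H. Wang, L. Biao, H. J. Chao, S. Q. Zhang, and W. Cui. Analytical power-aware provisioning for prefill–decode disaggregated AI inference. arXiv:2609.24639.

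[2] P. Patel et al. Splitwise: Efficient generative LLM inference using phase splitting. *ISCA*, 2024.

[3] Y. Zhong et al. DistServe: Disaggregating prefill and decoding for goodput-optimized large language model serving. *OSDI*, 2024.

[4] Q. Yang et al. Who moved my decode memory? Recovering lost KV cache in disaggregated LLM serving. arXiv:2612.41918.

[5] S. Liu, X. Yu, Z. Gao, and J. Zhang. SARA: SLO-aware resource allocation for disaggregated agentic LLM services. arXiv:2609.26763.

[6] A. Pandey, D. Cheng, S. Sharma, and A. Gumaste. Analytical modeling and optimal GPU provisioning for disaggregated LLM inference. arXiv:2611.28760.

[7] C. Nie, N. Si, and Z. Zhou. A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. arXiv:2605.04595.

[8] R. Ao, J. Dong, G. Luo, and D. Simchi-Levi. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.

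[9] W. Whitt. Open and closed models for networks of queues. *AT&T Bell Laboratories Technical Journal* 63(9), 1984.

[10] J. Zahorjan, K. C. Sevcik, D. L. Eager, and B. Galler. Balanced job bound analysis of queueing networks. *Communications of the ACM* 25(2), 1982.

[11] M. Beck and J. Schmitt. Window flow control in stochastic network calculus. Technical Report 391/15, University of Kaiserslautern, 2015.

[12] A. L. Stolyar. The asymptotics of stationary distribution for a closed queueing system. *Problems of Information Transmission* 25(4), 1989.

[13] A. Rybko and S. Shlosman. Poisson hypothesis for information networks. *Moscow Mathematical Journal* 5, 2005.

[14] S. Pirogov, A. Rybko, S. Shlosman, and A. Vladimirov. Propagation of chaos and Poisson hypothesis. arXiv:1610.08492.

[15] Y. Zeng, J. Tan, and C. H. Xia. Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit. arXiv:1805.05197.

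[16] J. G. Shanthikumar and D. D. Yao. Stochastic monotonicity in general queueing networks. *Journal of Applied Probability* 26, 1989.

[17] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability* 32, 1995.

[18] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

[19] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society* 7, 1932.

[20] T. Rolski. Queues with non-stationary input stream: Ross's conjecture. *Advances in Applied Probability* 13, 1981.

[21] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[22] R. W. Wolff. Poisson arrivals see time averages. *Operations Research* 30, 1982.

[23] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

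## A Additional Derivations and Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $F_i$ be the time at which prefill instance $i$ finishes the work assigned to it so far, initially $-\infty$. A request admitted at time $A$ replaces one coordinate $F_i$ by $\max(F_i,A)+S$, which is also its completion time.

Under uniform and cyclic dispatch, $i$ does not depend on the state. Under least-work dispatch, keep $F$ sorted. The chosen coordinate is then the smallest of $d$ random ranks, which can be drawn with the request. Re-sorting preserves coordinatewise order.

In every case, the update is nondecreasing in $(F,A)$, commutes with shifts, and does not decrease $F$. The permitted cyclic insertions preserve the other requests' assignments, up to relabeling the instances. Induction over requests proves the lemma. ∎

*Lemma 2.* Extend the arrivals to negative times. Let $X^{(u)}(t)$ be the occupancy at $t$ produced by the arrivals in $(t-u,t]$ alone, and let $X(t)$ be its increasing limit. For $t\ge u$, Lemma 1 places the occupancy of the initially empty model between $X^{(u)}(t)$ and $X(t)$.

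Both bounds are stationary ergodic processes. Sampled just before every arrival, or every $n_P$-th arrival, they are stationary ergodic sequences with the same marginal laws. This holds because the past seen from a Poisson arrival is again Poisson.

Occupancies are integers, so $\mathbb P(X^{(u)}<\Gamma)\downarrow\mathbb P(X<\Gamma)$. Apply the ergodic theorem to both bounds and let $u\to\infty$. ∎

### A.2 Proof of Theorem 2

Attach a first station to the $r$-th entry. Attach a duration and a destination to the $k$-th service that starts at each station. At a station with $c$ servers, the network starts that service as soon as the station has seen $k$ arrivals and $k-c$ completions.

Call an assignment of times to entries and service starts a *schedule* if no service starts before these two conditions hold. Times may be infinite, and we require finitely many events before any finite time.

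*Comparison.* If the network's entries are no later than those of a schedule, then none of its events is later. Otherwise, take the earliest service start of the schedule that the network performs later. It is enabled by entries and by completions of services that started strictly earlier. All of these occur no later in the network, a contradiction.

The same induction, treating entries first among simultaneous events, compares the closed network with any schedule that begins at or after time 0 and whose $r$-th entry follows its $(r-N)$-th exit.

*Lower bound.* In the open network, keep each arrival that finds fewer than $N$ jobs. Let kept jobs and other jobs draw their durations and routing from separate independent sequences. This does not change the law of the network.

The kept jobs form a schedule whose $r$-th entry follows its $(r-N)$-th exit. The closed network run on their sequences therefore makes its $r$-th entry no later. Poisson arrivals see time averages [22], so kept jobs arrive at rate $\lambda F_\lambda$.

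*Upper bound.* Run both networks on the same sequences. Define $z_r$ and $J_r$ as in Section 4.3, with $A_r$ the closed network's entry times. Take its first $r-1$ entries and its service starts before $A_r$, and shift them by $z_{r-1}$. This is a schedule whose entries are no earlier than the Poisson arrivals.

The open network thus has at least $r-N$ exits by time $A_r+z_{r-1}$. It holds fewer than $N$ jobs throughout $J_r$. Summing the lengths of these intervals gives $F_\lambda\ge1-\lambda\liminf A_r/r$. ∎

### A.3 Proof of Theorem 3

Consider the open model with parameters $(s,T)$. Put $\nu=\lambda/n_P$ and suppose $\rho=\lambda h_P<1$. The prefill instances are independent $M/G/1$ queues. Let $Q_i$ be the total reservation waiting at instance $i$, excluding the request in service. Let $W$ be the stationary wait, independent of $S$. Let $Z_u$ be the total reservation arriving at one instance during a time $u$, independent of $(W,S)$.

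A request that arrived $v$ time units ago is in service exactly when $W\le v<W+S$. In that case, the waiting requests are precisely the later arrivals. Campbell's formula gives, for $f\ge0$ with $f(0)=0$,
$$\mathbb E f(Q_1)=\nu\,\mathbb E\int_0^S f(Z_{W+u})\,du. \tag{6}$$
The Pollaczek–Khinchine formula [23] represents $W$ as a geometric sum of variables with density $\mathbb P(S>u)/\mathbb E[S]$. Equivalently, for $\varphi\ge0$ with $\varphi(0)=0$,
$$\mathbb E\varphi(W)=\nu\,\mathbb E\int_0^S\varphi(W+u)\,du. \tag{7}$$

*Lower bound.* Write $(s,T,\Gamma)$ for $(s^+,T^+,\Gamma_-)$. Put $x=\hat\mu h_P$ and $y=\hat\mu h_D$. By (4), both lie in $[0,1]$, and
$$\hat\mu h_Q=\sqrt{2(1-x)(1-y)}. \tag{8}$$
Take $\lambda=\hat\mu/3$. Then $\rho=x/3$ and $\lambda h_Q<1$.

Let $\varphi(u)=\min\{1,\lambda u/M\}$. Since $\mathbb E Z_u=\Gamma\lambda u/M$, we have $\mathbb E\min\{1,Z_u/\Gamma\}\le\varphi(u)$. Equations (6) and (7) then give
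$$\mathbb E\min\{1,Q_1/\Gamma\}\le\mathbb E\varphi(W).$$
The function $\varphi$ is nondecreasing and subadditive, so (7) also gives
$$\mathbb E\varphi(W)\le\rho\,\mathbb E\varphi(W)+\nu\,\mathbb E[S\varphi(S)].$$
Moreover, $\mathbb E[S\varphi(S)]\le h_Q$, by (3) and $\lambda<1/h_Q$.

By Little's law, the requests that are not waiting hold $\lambda h_D\Gamma$ slots on average. Hence
$$\mathbb P(X_\lambda\ge\Gamma)\le\mathbb E\min\{1,X_\lambda/\Gamma\}\le\lambda h_D+\frac{\lambda h_Q}{1-\rho}\le\frac{y+\sqrt{2(1-y)}}{3}\le\frac12 .$$
The third step uses (8) and $\sqrt{1-x}\le1-x/3$. The last uses $y+\sqrt{2(1-y)}\le3/2$. Theorem 1 now gives $\mu\ge\lambda/2=\hat\mu/6$.

*Upper bound.* Write $(s,T,\Gamma)$ for $(s,T^-,\Gamma_+)$. Counting prefill work gives $\mu\le1/h_P$. Each request holds its initial reservation for at least $S+T$, so (A2) gives $\mu\le1/h_D$. We show next that $\mu\le7/h_Q$.

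Take $\lambda=5/h_Q$. If $\lambda h_P\ge1$, then $\mu\le1/h_P\le\lambda$, as required. Otherwise, let $f(v)=1-e^{-v/\Gamma}$. By (A2), $s\le\Gamma$, so $f(s)\ge(1-e^{-1})s/\Gamma$. The Laplace transform of the compound Poisson variable $Z_u$ gives
$$\mathbb Ef(Z_u)\ge1-\exp\Big(-\frac{5(1-e^{-1})u}{Mh_Q}\Big)\ge0.95\min\Big\{1,\frac{u}{Mh_Q}\Big\}.$$
Use $Z_{W+u}\ge Z_u$ in (6), together with $\int_0^S\min\{1,u/\beta\}\,du\ge\frac12S\min\{1,S/\beta\}$ for $\beta=Mh_Q$. By (3),
$$n_P\,\mathbb Ef(Q_1)\ge0.95\,\lambda h_Q/2=2.375 .$$
Independence of the queues yields
$$\mathbb P(X_\lambda<\Gamma)\le e\,\big(1-\mathbb Ef(Q_1)\big)^{n_P}\le e^{-1.375}<0.26 .$$
Theorem 1 gives $\mu\le\lambda/0.74<7/h_Q$. Finally,
$$\frac1{\hat\mu}\le\max\{h_P,h_D\}+\frac{h_Q}{\sqrt2}\le\frac{1+7/\sqrt2}{\mu}<\frac6\mu .\qquad∎$$

### A.4 Proof of Theorem 4

Fix $0<x<\alpha\mu_P$. Put $n=n_D$ and $\lambda=xn_P/\alpha$, so that $\lambda/n\to x$.

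Feed the deployment's requests, with the same prefill assignments, to an open model with decode times $T^+=(\ell_{\rm out}-1)(a+bC_+)$. Its arrivals have rate $\lambda$, with $t_1=0$. They are Poisson for uniform dispatch and evenly spaced for cyclic dispatch. Extend them to all indices $r\in\mathbb Z$, so that the model is stationary. Each prefill instance is then a fixed stable $M/G/1$ or $D/G/1$ queue.

*Concentration.* Let $W_r^o$ be the open wait of request $r$, and let $f(r)$ be the request that begins its busy period. Let $X_k$ be the occupancy found by arrival $k$, and define
$$G_k=\sum_{r:\,f(r)\le k<r}s_r,\qquad g=\mathbb E[G_k].$$
Both sequences are stationary and ergodic. By symmetry, we may fix the instance that receives arrival $k$. Each of $X_k$ and $G_k$ is then a sum of $n_P$ independent terms, one per prefill instance.

A term of $G_k$ is at most $s_{\max}$ times the number served in the busy period covering $t_k$. A term of $X_k$ is bounded in the same way by the busy period covering $t_k-T^+_{\max}$, together with the arrivals between that time and $t_k$. In a stable queue with bounded service times and these arrivals, such counts have exponential tails, uniformly in $n$ and in the instance.

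Fix $\varepsilon>0$ and put $Y_k=(|G_k-g|-\varepsilon n)^+$. Chernoff's bound gives $\theta>0$ such that, for large $n$,
$$\mathbb P(X_k>\mathbb E[X_k]+\varepsilon n)\le e^{-\theta n},\qquad\mathbb E[Y_k^2]\le e^{-\theta n}. \tag{9}$$
We also have
$$A_{k+1}-A_k\le\Delta:=nC_+S_{\max}+T^+_{\max}=O(n),$$
since the deployment would otherwise be empty while holding a request back.

*Lower bound.* Let $\delta_r=\Delta\cdot\#\{1\le k\le r:X_k\ge\Gamma_-\}$. We claim that $A_r\le t_r+\delta_r$. This holds for $r=1$. For the induction step there are two cases.

- If $X_r\ge\Gamma_-$, it follows from $A_r\le A_{r-1}+\Delta$.
- Otherwise, Lemma 1 gives $D_j\le D_j^o+\delta_{r-1}$ for $1\le j<r$. At time $t_r+\delta_{r-1}$, these requests hold fewer than $\Gamma_-$ slots, and (A1) applies.

Consequently,
$$1/\mu\le1/\lambda+\Delta\,\mathbb P(X_k\ge\Gamma_-).$$
For both arrival processes,
$$\mathbb E[X_k]\le\lambda\,\mathbb E[s(W^o+S+T^+)]=n\big(q(x)+xw(a+bC_+)+o(1)\big).$$
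If $x<x_-$, then (9) with small $\varepsilon$ makes $\mathbb P(X_k\ge\Gamma_-)$ exponentially small. Thus $\liminf\mu/n\ge x$.

*Upper bound.* Suppose that $\limsup K/A_K\ge\lambda$, and let $K\to\infty$ along a subsequence attaining this limit superior. Let $W_r$ be the wait of request $r$ in the deployment. We ignore the finitely many $r\ge1$ with $f(r)<1$.

The requests from $f(r)$ up to $r-1$ that use the same instance as $r$ bring total work $W^o_r+t_r-t_{f(r)}$. The deployment performs all of this work after $A_{f(r)}$ and before starting $r$. Therefore
$$W_r\ge W^o_r+(t_r-t_{f(r)})-(A_r-A_{f(r)}).$$
Multiply by $s_r$ and average over $r\le K$. The three terms behave as follows.

- The first converges to $\mathbb E[s]\bar W(x)$, since $W_r^o$ is independent of $s_r$.
- The second converges to $\mathbb E[G_k(t_{k+1}-t_k)]$, by stationarity. By (9) and Cauchy–Schwarz, this is at least $(g-\varepsilon n)/\lambda-o(1)$.
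- The third is at most $K^{-1}\sum_{k<K}G_k(A_{k+1}-A_k)$. Its limit superior is at most $(g+\varepsilon n)/\lambda+\Delta\,\mathbb E[Y_k]$.

Here $o(1)$ is deterministic and refers to $n\to\infty$. The terms in $g$ cancel, leaving
$$\liminf\frac1K\sum_{r\le K}s_rW_r\ge\mathbb E[s]\bar W(x)-\frac{2\varepsilon n}{\lambda}-o(1).$$
Averaged over $[0,A_K]$ and over decode instances, requests in prefill thus hold at least $q(x)-2\varepsilon-o(1)$ slots. By (A2), the average active occupancy $\bar m$ satisfies
$$0\le\bar m\le C_+-q(x)+2\varepsilon+o(1).$$

Weight each generated token by the reservation of its request. An instance with active occupancy $m$ produces weighted tokens at rate $m/(a+bm)$, and a request needs $w$ of them on average. This rate is concave in $m$, so Jensen's inequality gives
$$\frac{\bar m}{a+b\bar m}\ge\frac{\lambda w}{n}.$$
If $x>x_+$, the last two displays are incompatible for small $\varepsilon$ and large $n$. Together with $\mu\le n_P\mu_P$, this proves $\limsup\mu/n\le x_+$.

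*Equality case.* If $b=0$ and $C_-=C_+$, the definitions of $x_-$ and $x_+$ agree. For large $n$, the truncation in (3) is inactive, so $h_Q^2=\mathbb E[S^2]/M$. Then $\lambda=\hat\mu$ is the root with $\lambda h_P<1$ of
$$\lambda\,\mathbb E[s]\,\frac{(\lambda/n_P)\,\mathbb E[S^2]}{2(1-\lambda h_P)}+\lambda\,\mathbb E[s(S+T)]=nC_+ .$$
The fraction is the $M/G/1$ mean wait. Hence $\hat\mu/n\to x_+$ under uniform dispatch. ∎

### A.5 Proof of Theorem 5

Let $g=\gcd(n_P,n_D)$. The prefill and decode instances of any request are congruent modulo $g$. The deployment thus splits into $g$ cells that do not interact. Within a cell, the successive requests of each decode instance cycle through all of the cell's prefill instances. It suffices to show that each cell has throughput $(1+o(1))\mu_P$.

We have $\mathbb E[s]=O(1)$ and $\mathbb E[S]\asymp L^{2-\gamma}\to\infty$. A footprint never exceeds $2s$, so no instance holds more than $2C_{\rm tok}$ slots. Every decode therefore ends within
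$$T^+=R(a+2bC_{\rm tok})=O(L).$$

Number the cell's requests in the order in which they reach the head of an admission queue. Their lengths are not inspected before then, so they are i.i.d. in this order. Each admission exposes one new head.

*Lower bound.* At any time, either some prefill instance in the cell is working or all admitted requests are in decode. In the second case no head fits, so requests in decode hold more than $C_{\rm tok}-L-R$ slots. The long-run time per request is therefore at most
$$\mathbb E[S]+\frac{2\,\mathbb E[s]\,T^+}{C_{\rm tok}-L-R}=\mathbb E[S]+O(1).$$

*Upper bound.* We use two deterministic facts.

1. *While a given request waits for or undergoes prefill, the cell admits $O(L)$ requests.* Among any $n_P$ consecutive later admissions at a decode instance, one queues behind the given request. That decode instance can hold at most $C_{\rm tok}$ such requests.
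2. *During any interval of length $T^+$, the cell admits $O(L)$ requests.* At most $n_P(T^+/b_P+1)$ prefills finish in the interval, and at most $n_DC_{\rm tok}$ requests are present at its end.

Consider the moment when request $r$ becomes a head. By the first fact, the requests already on its decode instance all finish prefill within $O(L)$ admissions. By the second, they all leave within $O(L)$ more. By then $r$ has been admitted, and it finishes prefill within a further $O(L)$ admissions. So there is an integer $H=O(L)$ such that every request $r$ finishes prefill before request $r+H$ becomes a head.

Fix $\varepsilon\in(0,1)$. Call a request *long* if $\ell_{\rm in}>\varepsilon L$. Call it *isolated* if it is long and no other long request has a number within $H$ of its own. The prefills of isolated requests never overlap in time. By the ergodic theorem, the long-run time per request is at least
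$$\mathbb E[S;\,\ell_{\rm in}>\varepsilon L]\;\mathbb P(\ell_{\rm in}\le\varepsilon L)^{2H}.$$
The second factor tends to 1, because $H\,\mathbb P(\ell_{\rm in}>\varepsilon L)=O(L^{1-\gamma})$. The first equals $(1-\varepsilon^{2-\gamma}+o(1))\,\mathbb E[S]$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

### A.6 Proof of Corollary 1

Take feasible deployments of cost $O(\lambda_{\min})$, and let $(u,v)$ be a limit point of $(n_P,n_D)/\lambda_{\min}$. The bounds $\mu\le1/h_P$ and $\mu\le1/h_D$ show that $u,v>0$. Put
$$U=u-\mathbb E[S],\qquad V=vC-\mathbb E[s(S+T)].$$
Apply Theorem 4 with $\alpha=u/v$. With the $M/G/1$ mean wait, its condition $1/v\le x_+$ reads
$$U>0,\qquad UV\ge\tfrac12\,\mathbb E[s]\,\mathbb E[S^2].$$
Conversely, any $(u,v)$ that satisfies these inequalities strictly is feasible, after scaling and rounding up, for large $\lambda_{\min}$.

The normalized cost is
$$p_P\,\mathbb E[S]+\frac{p_D\,\mathbb E[s(S+T)]}{C}+p_PU+\frac{p_DV}{C}.$$
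By the arithmetic–geometric mean inequality, the infimum of the last two terms is $\sqrt{2p_Pp_D\,\mathbb E[s]\,\mathbb E[S^2]/C}$. ∎
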